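# Parallel Decision Tree Search: A Guaranteed Speedup and Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi and Poole proved that their depth-first Algorithm A, given an admissible heuristic function and a bound $b$, returns the exact value of a finite decision tree if that value is below $b$, and reports failure otherwise. We strengthen this theorem with a guaranteed parallel speedup. Suppose Algorithm A expands $N$ nodes of a tree with known depth bound $d$ and branching bound $B$. For $2\le P\le\sqrt N$, let

$$\lambda=\log\Big(2+\frac{\log N}{\log(Bd)\,\log P}\Big).$$

Our deterministic algorithm expands at most $P$ nodes per round and returns the same answer within $\min\{N,\;66N/P^{1-10/\lambda}\}$ rounds. This holds for every tree shape, child ordering and admissible heuristic function. Conversely, for binary trees, large $N$ and $\log^3N\le d\le N$, every deterministic algorithm needs $N/(20P^{1-1/(80\lambda)})$ rounds in the worst case. Only rounds of expansions are counted. Unlike Algorithm A, our algorithm stores the nodes it generates.

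**Key words:** decision trees, heuristic search, parallel algorithms, lower bounds.

## 1 Introduction

Many sequential decision problems can be written as trees in which choice nodes take minima and chance nodes take expectations. Qi and Poole (1993) gave a depth-first procedure for such trees, Algorithm A, which is related to the \*-minimax procedures of Ballard (1983). Their main theorem says that its pruning never changes the answer when the heuristic function is admissible.

This pruning is sequential. The bound used at a node depends on the exact values of the subtrees searched before it. A processor that starts early on a later subtree knows neither whether that subtree is needed nor which bound applies to it.

In this article we show how much speedup can nevertheless be guaranteed. Let $N$ be the number of nodes Algorithm A expands, and let $k=\log N/\log(Bd)$. For $2\le P\le\sqrt N$, our algorithm computes the same exact answer with speedup at least $P^{1-10/\lambda}/66$, where $\lambda=\log(2+k/\log P)$. The speedup is linear when $P$ is polynomial in $k$, and it is $P^{1-o(1)}$ when $P\to\infty$ and $\log P=o(k)$. For deterministic algorithms on binary trees with $\log^3N\le d\le N$, we prove that neither range can be enlarged and that the loss $\Theta(1/\lambda)$ in the exponent is unavoidable.

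The closest earlier work is that of Karp and Zhang (1998), who credit part of their analysis to Harting. They obtain linear speedup on every *uniform Boolean* AND/OR tree, with a number of processors polynomial in the height. Our theorem allows real values, chance nodes, heuristic pruning, arbitrary shapes and more processors. For trees without chance nodes, efficient parallel branch-and-bound is known (Karp and Zhang 1993). Other analyses concern alpha–beta search (Finkel and Fishburn 1982), random game trees (Althöfer 1993) and greedy best-first search (Shimoda and Fukunaga 2024). Broder *et al.* (1991) studied limits on parallel game-tree evaluation, and Otten and Dechter (2012) studied parallel AND/OR branch-and-bound empirically. We know of no earlier speedup guarantee over Algorithm A that holds on every instance.

We borrow several ideas. From Karp and Zhang we take the plan of placing workers, recursively, beside the current path and counting the rounds in which few of them are useful. Each worker moves as in AO\* (Martelli and Montanari 1973), with estimates kept monotone in the manner of Mérő (1984). Stockman (1979) showed for minimax trees that a best-first search can stay within the nodes visited by a depth-first one. What we add is a lemma that reduces all the branches beside a path to two candidates, a rule that cuts paths according to the ages of their nodes, and an adversary for the lower bound.

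Section 2 defines the problem. Section 3 develops the algorithm, and Section 4 gives the lower bound. Section 5 concludes. The theorems are proved in the Appendix.

## 2 Decision Trees and Parallel Search

A *decision tree* is a finite tree with root $s$, in which choice nodes and chance nodes alternate. Each leaf $n$ is a *terminal* with a real value $v(n)$. The children $n_1,\dots,n_l$ of a nonterminal $n$ come in a fixed order. The arc to $n_i$ carries a real cost $c_i$ if $n$ is a choice node. It carries a probability $p_i>0$ if $n$ is a chance node, and these sum to one. For a function $\phi$ on nodes, put

$$\bar\phi(n)=\min_i\{c_i+\phi(n_i)\}\quad\text{or}\quad\bar\phi(n)=\sum_ip_i\phi(n_i)$$

at choice and chance nodes respectively. The *min–exp value* $h^*$ equals $v$ at terminals and $\overline{h^*}$ elsewhere. A heuristic function $h$ is *admissible* if $h\le h^*$.

Throughout, $h$ is admissible, every path has at most $d$ arcs, and every node has at most $B$ children, where $d,B\ge2$. Logarithms are to base 2. *Expanding* a nonterminal generates its children and reveals their types, arc labels, heuristic values and terminal values.

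**Theorem QP** (Qi and Poole 1993, Theorem 1). *Called on a node $n$ with bound $b$, Algorithm A returns $h^*(n)$ if $h^*(n)<b$, and* `MAXNUM` *(infinity) otherwise.*

We need to know which nodes Algorithm A expands. It expands a nonterminal $n$, reached with bound $b$, exactly when $h(n)<b$. Define

$$b_i=\min\Big\{b,\ \min_{j<i}\big(c_j+h^*(n_j)\big)\Big\}-c_i\qquad\text{at a choice node},\tag{1}$$

$$b_i=\Big(b-\sum_{j<i}p_jh^*(n_j)-\sum_{j>i}p_jh(n_j)\Big)\Big/p_i\qquad\text{at a chance node}.\tag{2}$$

The algorithm then searches $n_i$, with bound $b_i$, exactly when $h(n_i)<b_i$. These are the pruning rules of Section 3.1 of Qi and Poole (1993).

A *$P$-processor algorithm* is given $s$, $h(s)$, $b$, $d$, $B$ and $P$. In each *round* it expands at most $P$ nodes that were generated before that round. It must return the answer that Theorem QP specifies for $(s,b)$. Its cost is the number of rounds, and computation between rounds is not charged.

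## 3 A Parallel Heuristic-Search Algorithm

### 3.1 Speculation mechanism

The generated nodes form the *explicit tree*. Its unexpanded nonterminals are *tips*. Define

$$f(n)=\begin{cases}v(n)&\text{if $n$ is a terminal},\\ h(n)&\text{if $n$ is an unexpanded nonterminal},\\ \max\{h(n),\bar f(n)\}&\text{if $n$ is expanded}.\end{cases}$$

We also define *solved* nodes and *preferred* children.

- Terminals are solved, and unexpanded nonterminals are not.
- An expanded choice node prefers the leftmost child minimizing $c_i+f(n_i)$. It is solved if that child is solved.
- An expanded chance node is solved if all its children are. Otherwise it prefers its leftmost unsolved child.

Induction from the leaves gives the following facts. We have $h\le f\le h^*$, and $f=h^*$ at solved nodes. Further expansions never decrease $f$, and solved nodes stay solved. A node whose subtree is fully expanded is solved. The preferred child of an unsolved node is unsolved.

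To identify useful work, we give each node a *window* $J(n)$. Let $J(s)=(-\infty,b)$. If $n$ is a chance node, then $x\in J(n_i)$ means

$$\sum_{j<i}p_jh^*(n_j)+p_ix+\sum_{j>i}p_jf(n_j)\in J(n).\tag{3}$$

If $n$ is a choice node, then $x\in J(n_i)$ means

$$c_i+x\in J(n),\qquad c_i+x<c_j+h^*(n_j)\ \ (j<i),\qquad c_i+x\le c_j+h^*(n_j)\ \ (j>i).\tag{4}$$

Every window is closed downward. A node $n$ is *open* if it is unsolved, $f(n)\in J(n)$, and its parent, if any, is open. Windows depend on $h^*$, so they serve only in the analysis.

**Lemma 1.**

1. *A node that is not open never becomes open.*
2. *The preferred child of an expanded open node is open.*
3. *Algorithm A, called on $(s,b)$, expands every open node.*

**Proof.** As the explicit tree grows, $f$ increases, windows shrink, and solved nodes stay solved. This proves part 1.

For part 2, the preferred child $n_i$ is unsolved. At a chance node the earlier children are solved, so the sum in (3), with $x=f(n_i)$, equals $\bar f(n)\le f(n)\in J(n)$. At a choice node, $c_i+f(n_i)=\bar f(n)\in J(n)$. The other conditions in (4) hold because $n_i$ is the leftmost minimizer and $f\le h^*$.

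For part 3, we show by induction from the root that Algorithm A reaches each open node $n$ with a bound exceeding every element of $J(n)$. Since $h(n)\le f(n)\in J(n)$, it then expands $n$. Let $n_i$ be an open child of such a node. Comparing (4) with (1), or (3) with (2), gives $J(n_i)\subseteq(-\infty,b_i)$. Thus $h(n_i)\le f(n_i)<b_i$, and $n_i$ is searched with bound $b_i$. □

**Lemma 2.** *Let $n$ be expanded, with $h(n)\in J(n)$. If some child $n_i$ is unsolved and $f(n_i)\in J(n_i)$, then $n$ is unsolved and $f(n)\in J(n)$.*

**Proof.** Conditions (3) and (4), together with $f\le h^*$, give $\bar f(n)\in J(n)$. Hence $f(n)\in J(n)$. A chance node with an unsolved child is unsolved. If a choice node preferred a solved child $n_j$, then $j\ne i$ and $c_j+h^*(n_j)\le c_i+f(n_i)$, strictly when $j>i$. This contradicts (4). □

Now let $u_0,\dots,u_r$, with $r\ge1$, be a path of unsolved nodes in the explicit tree, each the preferred child of the one before. Its *side children* are the children of $u_0,\dots,u_{r-1}$ that are not on the path.

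For $f(u_r)\le x\le\infty$, pretend that $u_r$ is a terminal of value $x$, and recompute the values, solved labels and preferences along the path. If $u_0$ is still unsolved, following preferred children from $u_0$ leads to a side child, which we call $e(x)$. Otherwise put $e(x)=\text{none}$. The *exits* of the path are those of $e(f(u_r))$ and $e(\infty)$ that are nodes. They can be computed from the explicit tree.

For example, let the choice node $u_0$ have children $u_1,z$, and let the chance node $u_1$ have children $u_2,y$, all unsolved. The exits are $y$, which comes next if $u_2$ proves cheap, and $z$, which comes next if $u_2$ proves expensive. The next lemma says that two candidates suffice however long the path is.

**Lemma 3.** *If some side child is open, then some exit is open.*

**Proof.** We first show that $e(x)\in\{e(f(u_r)),e(\infty)\}$ for every $x\ge f(u_r)$. If no choice node on the path changes its preference at $x$, all labels and preferences are the same as at $f(u_r)$. So $e(x)=e(f(u_r))$.

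Otherwise some choice node $u_i$ prefers a side child at $x$. Raising $x$ cannot lower the value of $u_{i+1}$, and it does not affect the other children of $u_i$. So $u_i$ has the same value, label and preference at $x$ as at $\infty$. The same then holds for $u_{i-1},\dots,u_0$, and $e(x)=e(\infty)$.

Let $y$ be an open side child in the explicit tree $G$. Form $G'$ by fully expanding the subtree of $u_r$. Then $u_r$ is solved in $G'$, with value $h^*(u_r)$.

The windows of $y$ and of its ancestors are the same in $G'$ as in $G$. Indeed, they depend on the explicit tree only through the values $f$ of later siblings under chance nodes. Among the siblings of these nodes, the only one whose value can change is the sibling of $y$ on the path. Under a chance node that sibling is the leftmost unsolved child, so it precedes $y$.

The value and label of $y$ are also unchanged. Each proper ancestor $n$ of $y$ is expanded, and $h(n)\in J(n)$ because $n$ is open in $G$. Applying Lemma 2 upward from $y$ shows that all these ancestors are open in $G'$. In particular $u_0$ is open in $G'$. By Lemma 1(2), so is the exit $e(h^*(u_r))$. By Lemma 1(1), this exit is open in $G$. □

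### 3.2 A parallel decision tree search algorithm

By Lemma 3, two workers can cover any part of a path. It remains to cut the path into parts that usually have an open side child. We do this by recording how long each node has been in use.

Fix integers $g,w\ge1$, and put

$$\Delta=18wBd^2,\qquad E_q=\Delta^{wg-q}\quad(0\le q\le wg).$$

Arrange the workers in levels $0,\dots,w$. Level 0 holds one worker, the *leader*. Each worker at a level $i<w$ has $2g$ subordinates at level $i+1$. There are fewer than $2(2g)^w$ workers in all. The counter `age(ν,u)` is the number of earlier rounds in which node $u$ lay on the path of worker $\nu$. The algorithm is shown in Fig. 1.

```
C(g, w)
   set every age to 0;
   while s is unsolved and f(s) < b do
      assign(leader, 0, s);
      expand the selected tips;                 (one round)
      update values, solved labels and preferences;
   if f(s) < b then return f(s) else return MAXNUM;

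assign(ν, i, n)                 (worker ν, of level i, starts at n)
   let π be the path of preferred children from n to a tip;
   select that tip;
   if i < w then
      m[0] = n;
      for j = 1 to g do
         m[j] = the first node u of π with age(ν,u) < E[ig+j];
         if m[j] ≠ m[j-1] then
            find the exits of the part of π from m[j-1] to m[j];
            for each distinct exit e do
               assign(ν', i+1, e), where ν' is an unused one
                  of the subordinates 2j-1 and 2j of ν;
   add 1 to age(ν,u) for every u on π;
```

Figure 1: Algorithm C

Every node on a worker's path is expanded by the end of that round, so a tip has age zero. The nodes $m_j=$ `m[j]` therefore exist, and they occur in order along the path. A worker that receives no start node is idle.

**Theorem 1.** *Let $h$ be admissible, and suppose Algorithm A expands at most $N$ nodes on $(s,b)$. Started from any explicit tree, Algorithm $C(g,w)$ returns $h^*(s)$ if $h^*(s)<b$, and* `MAXNUM` *otherwise. It uses fewer than $2(2g)^w$ processors, and its number of rounds $R$ satisfies*

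$$R\le N\qquad\text{and}\qquad R\le\max\big\{2N/g^w,\ (18wBd^2)^{wg}\big\}.$$

For instance, $2g+1$ processors give speedup at least $g/2$ once Algorithm A expands $g(18Bd^2)^g$ nodes. When a value is returned, the preferred children of the choice nodes define an optimal solution tree.

### 3.3 Choosing the parameters

The best choice of $g$ and $w$ depends on $N$, which is not known in advance. Algorithm $C^*$ therefore runs one phase for each guess $M=2,4,8,\dots$, keeping the explicit tree between phases. For $P\ge2$, put

$$\rho_M=\frac{\log M}{\log(Bd)\log P},\qquad\lambda_M=\log(2+\rho_M).$$

If $P<16$ or $\rho_M<16$, the phase uses the leader alone. Otherwise it runs $C(g,w)$ with

$$w=\Big\lceil\frac{2\log P}{\log\rho_M}\Big\rceil,\qquad g=\Big\lfloor\tfrac12(P/2)^{1/w}\Big\rfloor.$$

An unfinished phase is stopped after $\lfloor M\min\{1,16P^{-1+5/\lambda_M}\}\rfloor$ rounds. From now on, write $k=\log N/\log(Bd)$ and $\lambda=\log(2+k/\log P)$.

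**Theorem 2.** *Let $h$ be admissible. Let $N\le B^d$ be an upper bound on the number of nodes Algorithm A expands on $(s,b)$, for example that number itself. For $2\le P\le\sqrt N$, Algorithm $C^*$ is a $P$-processor algorithm that returns the same answer as Algorithm A within*

$$\min\Big\{N,\ \frac{66\,N}{P^{1-10/\lambda}}\Big\}$$

*rounds.*

**Corollary 1.** *Under these hypotheses, if $P\le(2+k)^a$ for a constant $a$, then $C^*$ takes $O(N/P)$ rounds. If $P\to\infty$ and $\log P=o(k)$, it takes at most $N/P^{1-o(1)}$ rounds.*

**Proof.** In the first case $\lambda=\Omega(\log(2+k))$, so $P^{10/\lambda}$ is bounded in terms of $a$. In the second case $\lambda\to\infty$. □

Consider uniform trees of depth $d$ with fixed branching factors of at least two, and take $b=\infty$. Algorithm A expands every nonterminal of an optimal solution tree, so $k=\Omega(d/\log d)$. Any number of processors polynomial in $d$ therefore gives linear speedup, whatever the admissible heuristic function and the ordering.

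### 3.4 A remark

The improvement concerns time. Like AO\*, Algorithm C stores its explicit tree, so it does not keep the linear space bound of Algorithm A. On a decision graph, Theorems 1 and 2 apply to the unfolded tree, which is also what Algorithm A searches.

## 4 The Limit of Parallel Search

Algorithm C follows both exits of each part of a path, and so may lose a factor of two at each level of workers. The next theorem shows that a loss of this kind is necessary.

**Theorem 3.** *Let $B=2$, let $N$ be sufficiently large, and let $\log^3N\le d\le N$ and $2\le P\le\sqrt N$. For every deterministic $P$-processor algorithm, there is a binary decision tree of depth at most $d$, with admissible heuristic function $h=0$ and a bound $b$, on which Algorithm A expands at most $N$ nodes and the given algorithm takes at least*

$$\frac{N}{20\,P^{1-1/(80\lambda)}}$$

*rounds.*

Let $R^*(N,d,P)$ be the least worst-case number of rounds of a deterministic $P$-processor algorithm. The worst case is over binary instances of depth at most $d$ on which Algorithm A expands at most $N$ nodes.

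**Corollary 2.** *In the range of Theorem 3,*

$$\frac1{20}\,P^{1/(80\lambda)}\ \le\ \frac{R^*(N,d,P)}{N/P}\ \le\ 66\,P^{10/\lambda}.$$

*Thus $R^*=O(N/P)$ if and only if $P\le(2+k)^{O(1)}$. As $P\to\infty$, $R^*\le N/P^{1-o(1)}$ if and only if $\log P=o(k)$.*

**Proof.** Combine Theorems 2 and 3 with Corollary 1. For necessity, note that $\lambda\le\log(2+k)$, and that $\lambda\to\infty$ exactly when $\log P=o(k)$. □

## 5 Conclusions and Future Work

The exact answer of Algorithm A can be computed with a guaranteed parallel speedup, assuming nothing about the heuristic function beyond admissibility. For deterministic algorithms in the range of Theorem 3, the best worst-case speedup is $P^{1-\Theta(1/\lambda)}$, up to constant factors.

The constants 10 and $1/80$ are far apart, and we have not tested the algorithm experimentally. Our lower bound does not cover randomized algorithms. It would also be useful to obtain the same speedup with little memory per processor, and to exploit shared nodes in decision graphs.

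## A The Proofs of Theorems

### Proof of Theorem 1

The loop runs exactly while $s$ is open. By Lemma 1, the leader's tip in each round is a new node that Algorithm A expands. Hence $R\le N$. At the end, either $h^*(s)\ge f(s)\ge b$, or $s$ is solved and $h^*(s)=f(s)<b$. So the answer is correct. This argument uses only the leader.

Suppose now that $R\ge E_0=\Delta^{wg}$. We must show that $R\le2N/g^w$.

Call a round *useful* for a worker $\nu$ if it has a start node that is open when the round begins. Its whole path is then open. Let $U_\nu$ be its number of useful rounds, and let $V_i$ be the sum of $U_\nu$ over level $i$. Workers of the same level operate in disjoint subtrees, and no node is expanded twice. By Lemma 1(3),

$$V_0=R,\qquad V_w\le N.\tag{5}$$

We make two observations.

**(A)** *For $E\ge1$, at most $dU_\nu/E$ nodes are ever open while having $\nu$-age at least $E$.* Such a node was open in every earlier round in which it lay on the path of $\nu$. So were its ancestors, and those rounds were therefore useful. Each path has at most $d$ nodes, which gives the bound.

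**(B)** For each nonterminal, choose as its *heir* a child that is open for the greatest number of rounds. By Lemma 1(1), *whenever a node has exactly one open child, that child is its heir.*

Fix a worker $\nu$ of level $i<w$. Call a pair (round, $j$), with $1\le j\le g$, *barren* if the round is useful for $\nu$ and the part from $m_{j-1}$ to $m_j$ has no open side child. This includes the case $m_{j-1}=m_j$. Let $\sigma_\nu$ be the number of distinct start nodes of $\nu$ in its useful rounds. We count the barren pairs for a fixed $j$.

- The node $m_{j-1}$ is a start node, or a child of an open node of $\nu$-age at least $E_{ig+j-1}$. By (A), it has at most $\sigma_\nu+BdU_\nu/E_{ig+j-1}$ possible values.
- By (B), $m_j$ is reached from $m_{j-1}$ by following heirs. So each value of $m_{j-1}$ allows at most $d$ values of $m_j$.
- A node serves as $m_j$ at most $E_{ig+j}$ times, since its age increases each time.

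Put $\eta=Bd^2/\Delta=1/(18w)$. Since $\sum_jE_{ig+j}\le2E_{ig}/\Delta$, the number of barren pairs of $\nu$ is at most

$$2d\sigma_\nu E_{ig}/\Delta+g\eta U_\nu.\tag{6}$$

If $i\ge1$, let $\mu$ be the superior of $\nu$. An open start node of $\nu$ is a child of an open node that precedes one of the nodes $m_j$ on the path of $\mu$. That parent has $\mu$-age at least $E_{(i-1)g+j}\ge E_{ig}$. By (A),

$$\sigma_\nu\le BdU_\mu/E_{ig}.$$

For the leader the same inequality holds with $\mu=\nu$, because $\sigma_\nu=1\le R/E_0$. So (6) is at most $2\eta U_\mu+g\eta U_\nu$.

In a useful round, Lemma 3 shows that each non-barren index $j$ gives a useful round to subordinate $2j-1$ or $2j$. Each superior has $2g$ subordinates, so summing over a level yields

$$V_1\ge g(1-3\eta)V_0,\qquad V_{i+1}\ge g(1-\eta)V_i-4g\eta V_{i-1}\quad(1\le i<w).$$

By induction, $V_{i+1}\ge g(1-9\eta)V_i$. Indeed, the induction hypothesis and $9\eta\le\frac12$ give $gV_{i-1}\le2V_i$, so the subtracted term is at most $8g\eta V_i$. Consequently

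$$V_w\ge g^w\Big(1-\frac1{2w}\Big)^wR\ge g^wR/2.$$

With (5), this proves the theorem. □

### Proof of Theorem 2

The leader works in every round. Correctness and the bound of $N$ rounds follow as above.

Consider a phase with $P\ge16$ and $\rho_M\ge16$. Then $w\le\frac12\log P+1\le\log P-1$, so $g\ge1$. Also $2(2g)^w\le P$, so the phase has enough processors.

We claim that a phase with $M\ge N$ finishes the search. If $P<16$ or $\rho_M<16$, then $16P^{-1+5/\lambda_M}\ge1$. The phase is then allowed $M$ rounds, which suffices.

Otherwise we bound the two terms of Theorem 1. We have $g\ge\frac14(P/2)^{1/w}$ and $\lambda_M\le\frac54\log\rho_M$, so

$$\frac{2M}{g^w}\le\frac{4^{w+1}M}{P}\le16MP^{-1+4/\log\rho_M}\le16MP^{-1+5/\lambda_M}.$$

Since $P\le\sqrt N\le B^{d/2}$, we have $w\le\frac12d\log B\le Bd/3$. Hence $\Delta\le6B^2d^3\le(Bd)^4$. Moreover $g\le\frac12P^{1/w}\le\frac12\sqrt{\rho_M}$, so

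$$wg\le\tfrac12\sqrt{\rho_M}\,\log P\le\frac{\log M}{8\log(Bd)}.$$

Thus $\Delta^{wg}\le\sqrt M\le M/P$. Theorem 1 now proves the claim.

The phases with $M<\sqrt N$ take at most $2\sqrt N\le2N/P$ rounds in total. The remaining phases have $\sqrt N\le M<2N$, and their guesses sum to at most $4N$. For them $\rho_M\ge\rho_N/2$, and hence $\lambda_M\ge\lambda/2$. They take at most $64NP^{-1+10/\lambda}$ rounds. Adding the two contributions proves the theorem. □

### Proof of Theorem 3

Put

$$m=\lfloor d^{1/4}\rfloor,\quad K=\Big\lceil\frac{\log N}{\log m}\Big\rceil,\quad Q=P^{1-1/(80\lambda)},\quad R=\Big\lceil\frac N{20Q}\Big\rceil,\quad W=3\lceil\log(8PR)\rceil.$$

For large $N$ we have $m\ge2$ and $2\le R\le N\le m^K$.

An adversary builds the tree while the algorithm runs, tossing coins as it goes. We show that some outcome of the coins gives the required tree. Being deterministic, the algorithm behaves in the same way when it is run on that finished tree.

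**The trees.** All costs are zero, siblings under a chance node are equally likely, and terminals have value 0 or 1. We take $h=0$ and $b=2^{-d}$. The *outcome* of a node is *success* if its value is zero, and *failure* otherwise. Call success *winning* for a choice node and failure *winning* for a chance node. The other outcome is *losing*.

In such a tree of depth at most $d$, a failing node at depth $j$ has value at least $2^{j-d}$. By (1) and (2), the bound of Algorithm A at that depth is at most $2^{j-d}$. So a node with two nonterminal children obeys two rules:

- It wins exactly when some child loses.
- If Algorithm A expands it, the first child is searched, and the second is searched exactly when the first wins.

The adversary has two operations. To *close* a node with an outcome, it gives the node a single terminal child of value 0 or 1. To build a *gadget* at $n$, it gives $n$ the ordered children $n',Z(n)$, and gives $n'$ the ordered children $X(n),Y(n)$. Thus $X(n)$ and $Y(n)$ have the type of $n$, while $Z(n)$ has the opposite type. We call $Y(n)$ and $Z(n)$ the *heads*. A path through the gadget takes an $X$-, $Y$- or $Z$-*turn*.

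The root and each node $X(n)$ receive a *target* outcome by an independent fair coin. Heads inherit the target of $n$. The root is *relevant*. If $n$ is relevant and has a gadget, then:

- $n'$ and $X(n)$ are relevant;
- $Y(n)$ is relevant exactly when the target of $X(n)$ is winning;
- $Z(n)$ is relevant exactly when the target of $X(n)$ or the target of $n$ is losing.

No other nodes are relevant.

**The adversary.** The root and the nodes $X,Y,Z$ are *active* until they are given children. Each has a deadline. The root is a choice node with deadline $R$, and the heads of $n$ inherit the deadline of $n$. A gadget is *unsettled* until the rule below settles it. A $Y$- or $Z$-turn at an unsettled gadget is *pending*.

Suppose an active node $n$ with deadline $T$ is expanded in round $t\ge1$. If its path from the root has at least $W$ pending turns, close it with success and call it *truncated*. Otherwise build a gadget at $n$. Let $j$ be the largest integer with $m^j<T-t$, and let $i$ be the largest integer with $T-im^j>t$. The gadget has *label* $(j,i)$ and is *due* at $T'=T-im^j$. The deadline of $X(n)$ is $T'$.

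Before round $t$, settle every unsettled gadget that is due at or before $t$, deepest first. To settle the gadget at $n$:

1. Close all active nodes in the subtree of $X(n)$ with the target of $X(n)$.
2. *Abandon* $Z(n)$ if that target is winning, and $Y(n)$ otherwise. Close all active nodes in the subtree of the abandoned head with the outcome that is losing for $n$.

Before round $R$, after settling, close the remaining active nodes with the target of the root. If the algorithm stops earlier, the clock continues with empty rounds.

A gadget with $j=-1$ is settled before the next round. So every node active at the start of round $t$ has an integer deadline $T>t$. All labels therefore satisfy $-1\le j<K$ and $1\le i<m$, and we have $T'-t\le m^j$.

**Step 1: timing and depth.** Let a gadget with label $(j,i)$ be due at $T'$. Consider the next gadget on a path below it, built in a later round $t'$. The definition of labels gives three cases.

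- If it is built at $X(n)$, its label has a smaller first entry, and it is due before $T'$.
- If it is built at a head and $t'<T'$, it has the same label and due time.
- If it is built at a head and $t'\ge T'$, its label is lexicographically smaller.

It follows that when a gadget is settled, all gadgets then below it have already been settled. It also follows that gadgets with equal labels on a path are joined by turns that were pending when the last of them was built. So at most $W$ gadgets on a path share a label. The depth is at most

$$2(K+1)mW+1=O(d^{1/4}\log^2N).$$

Since $d\ge\log^3N$, this is at most $d$ for large $N$.

**Step 2: the work of Algorithm A.** Suppose no relevant node is truncated. We claim that every relevant node with a target has that target as its outcome.

Consider first a relevant node closed while the gadget at $n$ is settled. The deeper gadgets have been settled already. So the node inherits its target from $X(n)$ in case 1, and from $n$ in case 2. In case 1 it is closed with that target. In case 2 the abandoned head is relevant, which requires the target of $n$ to be losing. Again the node is closed with its target. Nodes closed at the end inherit the target of the root and are closed with it.

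Now argue upward at a relevant gadget $n$. If $X(n)$ loses, then $n'$ wins, and $n$ has the outcome of the relevant head $Z(n)$. If $X(n)$ wins, then $Y(n)$ is relevant. When the target of $n$ is winning, $Y(n)$ wins, so $n'$ loses and $n$ wins. When it is losing, $Y(n)$ loses and the relevant head $Z(n)$ wins, so $n$ loses. This proves the claim.

The same cases show that Algorithm A expands only relevant nodes. If $H$ gadgets are built at relevant nodes, it expands at most $1+4H$ nodes.

**Step 3: pending turns make relevance unlikely.** The construction up to the start of a round $t<R$, and the nodes the algorithm selects in that round, depend only on the coins of settled gadgets. Condition on this history. All other coins remain independent and fair. We claim that an active node with $q$ pending turns is relevant with probability at most $(3/4)^q$.

Cut its path into sections at the $X$-turns. Each section starts at the root or at the node $X$ of an unsettled gadget, so its target is a fresh coin. By Step 1, the pending turns of a section are consecutive. Suppose $y$ of them are $Y$-turns and $z$ are $Z$-turns.

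A $Y$-turn keeps the node type and a $Z$-turn changes it. So the number of these $Z$-turns that leave a node with a winning target is $\lfloor z/2\rfloor$ or $\lceil z/2\rceil$, according to the coin of the section. Each such turn, and each pending $Y$-turn, preserves relevance for only one value of the coin of its own node $X$. The pending turns of the section therefore all preserve relevance with probability

$$2^{-y}\cdot\tfrac12\big(2^{-\lfloor z/2\rfloor}+2^{-\lceil z/2\rceil}\big)\le(3/4)^{y+z}.$$

Different sections use disjoint sets of coins, which proves the claim. In particular, some relevant node is truncated with probability at most $PR(3/4)^W\le1/8$.

**Step 4: counting relevant gadgets.** At the start of a round, describe each active node by the word of its turns at unsettled gadgets. A settled gadget has active nodes below at most one head. So the words of two active nodes differ at some position. By Step 1, each word has at most $K$ letters $X$, and we pad it at the end to exactly $K$ of them. For any integer $r\ge0$, the number of active nodes with fewer than $r$ pending turns is then at most

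$$\sum_{q<r}2^q\binom{K+q}{q}\le2^r\binom{K+r}{r}.$$

Together with Step 3, this gives

$$\mathbb E H\le R\Big(2^r\binom{K+r}r+(3/4)^rP\Big).\tag{7}$$

Put $x=\log P/(32\lambda)$, $r=\lfloor x\rfloor$ and $\rho=k/\log P$. For large $N$, $\log m\ge\frac15\log(2d)$. Also $k\ge\frac12$, since $d\le N$. So $K\le5k+1\le7k$, and

$$2e(1+K/x)\le2e(1+224\rho\lambda)\le2^{11}(2+\rho)^2\le2^{13\lambda}.$$

The function $u\mapsto(2e(1+K/u))^u$ is increasing. For $r\ge1$ we therefore have

$$2^r\binom{K+r}r\le\big(2e(1+K/r)\big)^r\le2^{13\lambda x}\le\sqrt P\le Q.$$

The resulting bound is trivial for $r=0$. Since $\log(4/3)\ge0.4$, we also have $(3/4)^rP\le\frac43Q$. By (7), $\mathbb EH\le\frac73RQ$.

**Step 5: choosing the tree.** Let $F$ be the event that the algorithm stops after fewer than $R$ rounds. This event, and the answer given when it occurs, are independent of the target of the root. So with probability at least $\Pr(F)/2$, the algorithm gives an answer that does not correspond to that target. The algorithm is correct, so by Step 2 this can happen only if a relevant node is truncated. Hence $\Pr(F)\le1/4$.

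By Markov's inequality, $H>\frac{14}3RQ$ with probability at most $1/2$. Since $\frac18+\frac14+\frac12<1$, there is an outcome of the coins in which no relevant node is truncated, $F$ does not occur, and $H\le\frac{14}3RQ$. On the resulting tree the algorithm takes at least $R\ge N/(20Q)$ rounds. Algorithm A expands at most

$$1+\tfrac{56}3RQ\le1+\tfrac{14}{15}N+\tfrac{56}3\sqrt N\le N$$

nodes for large $N$. □
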